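# Surfing Without Memory: The Exact Price of Randomized Websurfing Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the websurfing mechanism of Ioannidis and Massoulié, every click produces an independent sample from one distribution over websites. The mechanism learns the best such distribution. We ask how much worse this is than the best *sequence* of websites, and answer exactly for every admissible rating function: the worst-case ratio is the root of a single scalar equation. For every log-concave rating, this root is at most $e/(e-1)$. On this class, the mechanism therefore approaches the best constant guarantee available to a polynomial-time algorithm with full knowledge of the web, unless P = NP. The classical bound of this kind covers only a fixed number of clicks.

We also determine the price of a toolbar with $s$ memory states, for every rating and every $s$, up to an additive logarithmic term. For ratings that vanish after $K$ clicks, its worst case is $(1+o(1))D/\ln D$, where $D=(\ln K)/s$. Hence $\log_2\log K+O(1)$ bits of memory are necessary and sufficient for a bounded price.

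## 1. INTRODUCTION

A recommendation toolbar shows websites one at a time until the surfer approves one. Ioannidis and Massoulié [1] designed such a toolbar that needs no knowledge of the websites' content or of the surfer's interests. It samples websites independently from a distribution, the *surfing strategy*. Performance is measured by $\mathbb E[R(Y)]$, where $Y$ is the number of websites viewed and $R$ is a non-increasing *rating function*. Independent sampling makes this objective concave, and the surfer's clicks suffice to maximize it.

Independent sampling also has a cost. The toolbar behaves on the hundredth click exactly as on the first, although ninety-nine rejections say a great deal about what the surfer wants. The optimality shown in [1] is relative to other memoryless toolbars. This leaves a basic question: *how much does the surfer lose because her toolbar has no memory, and how much memory recovers the loss?* We call the worst-case ratio between the best sequence and the best surfing strategy the *price of memorylessness*.

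Our first contribution is an exact formula for this price. Normalize $R(1)=1$, and let $\varphi(y)$ be the expected rating of a search in which each click succeeds with probability $y$. Then the price is the solution $Q$ of
$$\sum_{k\ge1}\varphi^{-1}\big(R(k)/Q\big)=1 .$$

Our second contribution is that $Q\le e/(e-1)$ for all log-concave $R$. Hard deadlines and geometric discounts lie at opposite ends of this class, and both approach this same constant. The result extends the classical $1-1/e$ bound for independent sampling from a fixed sample size to a random one with non-decreasing hazard rate.

Our third contribution is that the same equation, with right-hand side $s$, governs toolbars with $s$ states. We use it to find the worst ratings, with sharp leading constants.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, which are proved in Section 5. Section 6 removes the independence assumption on content, Section 7 gives an example, and Section 8 concludes.

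## 2. RELATED WORK

The closest known result concerns the *deadline* rating $R(k)=\mathbb 1_{k\le K}$. Drawing $K$ uniform samples from a set of size $K$ retains a fraction $1-(1-1/K)^K$ of its value under any monotone submodular function. This is a form of the correlation gap [2, 3]. Pasteris *et al.* [4] use it to analyze a bandit algorithm that, like [1], samples independently from one distribution. For a general rating supported on $K$ clicks, applying it on each dyadic scale gives a price of $O(\log K)$. We replace this bound by the exact value.

With unrestricted memory and known content, the greedy sequence achieves $1-1/e$ at every deadline [5]. Feige [6] showed that approximating maximum $K$-coverage within any larger constant is NP-hard.

Memoryless search has mostly been studied for moments of the search time. In guessing, independent sampling loses at most a logarithmic factor in expected time; see Arıkan [7] and Salamatian *et al.* [8]. The weights in our Theorem 3(a) are analogues of Arıkan's harmonic weights. For continuous monitoring, Cohen *et al.* [9] prove a tight factor of 2 for memoryless probe schedules. These results do not cover general ratings. A non-decreasing hazard rate is also known to make stationary rules competitive in a different problem, prophet inequalities with a random horizon (see [10] and its references).

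Merhav [11] studies guessing exponents of finite-state machines. Doubly logarithmic memory thresholds appear in collaborative search of the plane [12, 13]. Our $s$-state toolbar keeps time by moving through increasingly long-lived states, an idea taken from Morris's approximate counter [14].

## 3. SYSTEM DESCRIPTION

### 3.1 Websites, Interests and Ratings

We use the model of [1]. A *web* has $N$ websites and $M$ topics. On each day the surfer seeks one topic $f$, drawn with probability $d_f$. Each visit to website $w$ covers $f$ with probability $p_{w,f}$, independently of other visits. Every topic has $p_{w,f}>0$ for some $w$. We write $Y\le\infty$ for the index of the first successful visit.

**Assumption 1.** *The rating $R:\{1,2,\dots\}\to\mathbb R$ is non-increasing and summable, and $R(1)=1$.*

Apart from the normalization, this is the assumption made in [1], and it is in force throughout. It implies $R\ge0$. Put $R(\infty)=0$, $S(t)=\sum_{k\le t}R(k)$ and $\delta_t=R(t)-R(t+1)$. The $\delta_t$ are non-negative and sum to one, and
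$$\mathbb E[R(Y)]=\sum_{t\ge1}\delta_t\,\mathbb P(Y\le t).\tag{1}$$
Thus $R(k)=\mathbb P(\tau\ge k)$ for a random *patience* $\tau$ with law $(\delta_t)$.

The rating is *log-concave* if $R(k)^2\ge R(k-1)R(k+1)$ for all $k\ge2$. Equivalently, $\tau$ has a non-decreasing hazard rate: failures never make the surfer less likely to give up. Deadlines, geometric discounts and linearly decreasing ratings are examples. The rating is *log-convex* if the reverse inequalities hold.

### 3.2 Schedules and Toolbars

A *schedule* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of websites, possibly with repetitions. Let $V(\sigma)$ be its expected rating, and let $\mathrm{OPT}=\sup_\sigma V(\sigma)$.

An *$s$-state toolbar* starts each day in a fixed one of $s$ states. At each click it draws a website and a next state, from a joint distribution that depends only on the current state. Let $V_s$ be the supremum of the expected rating over these toolbars. One-state toolbars are the surfing strategies $\vec x$ of [1], so $V_1=\max_{\vec x}F(\vec x)$, where $F(\vec x)=\mathbb E_{\vec x}[R(Y)]$.

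The *price* of having only $s$ states is
$$P_s(R)=\sup_{\text{webs}}\ \frac{\mathrm{OPT}}{V_s}.$$

### 3.3 A Scalar Equation

For $y\in[0,1]$, define
$$\ell(y)=\sum_{i\ge1}R(i)(1-y)^{i-1},\qquad \varphi(y)=y\,\ell(y)=\sum_{t\ge1}\delta_t\big(1-(1-y)^t\big).$$
The function $\ell$ is non-increasing and at least 1. The function $\varphi$ is a concave, increasing bijection of $[0,1]$, with $\varphi(y)\ge y$ and $0<\varphi'(y)<\infty$ for $y<1$. For $Q\ge1$, let
$$Z(Q)=\sum_{k\ge1}\varphi^{-1}\big(R(k)/Q\big).$$
The $k$-th term is at most $R(k)/Q$. Hence $Z$ is continuous and decreases strictly from $Z(1)\ge1$ towards 0. We set
$$Q_s(R)=\min\{Q\ge1: Z(Q)\le s\},$$
so that $Z(Q_1)=1$. For $Q\ge1$,
$$Q_s\le Q\iff \text{there are } y_k\in[0,1] \text{ with } \sum_k y_k\le s \text{ and } \varphi(y_k)\ge \frac{R(k)}Q \text{ for all } k.\tag{2}$$

### 3.4 Discussion of the Benchmark

Until the search ends, the only signal a toolbar receives is "next". Any toolbar, whatever its memory, therefore follows a random schedule that is independent of the day's topic and content. So OPT bounds every possible mechanism, including one that knows all the $d_f$ and $p_{w,f}$. In particular, $P_s\ge1$.

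## 4. MAIN RESULTS

### 4.1 The Price of an Arbitrary Rating

**THEOREM 1.** *For every rating $R$,*
$$P_1(R)=Q_1(R).$$
*Moreover, for every $s\ge2$,*
$$Q_s(R)\ \le\ P_s(R)\ \le\ Q_s(R)+22\ln\big(Q_s(R)+3\big)+37 .$$

Thus a supremum over all webs reduces to one equation in one unknown. When the price is large, each state is worth, to first order, one more unit of probability mass in (2).

The proof gives an explicit conversion. To turn any schedule into a surfing strategy, sample its $k$-th entry with probability
$$y_k=\varphi^{-1}\big(R(k)/Q_1\big).\tag{3}$$
These probabilities do not depend on the web.

### 4.2 Log-Concave Ratings

**THEOREM 2.** *Let $y_k$ be given by (3).*

*(a) If $R$ is log-concave, then*
$$\frac1{P_1(R)}\ \ge\ 1-\prod_{k\ge1}(1-y_k)\ \ge\ 1-\frac1e.\tag{4}$$
*If $R$ also vanishes beyond $K$, the last bound improves to $1-(1-1/K)^K$.*

*(b) If $R$ is positive and log-convex, the first inequality in (4) is reversed. For $R(k)=\beta^{k-1}$, we have $P_1(R)\to e/(e-1)$ as $\beta\uparrow1$.*

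*(c) For the deadline $K$, we have $1/P_1(R)=1-(1-1/K)^K$ and $1/P_s(R)\le 1-1/e+2s/\sqrt K$.*

By (c), no fixed number of states improves the guarantee $1-1/e$ over the log-concave class. Part (c) also shows that Theorem 1 needs some error term when $s\ge2$, since a deadline has $Q_s\le1/(1-e^{-s})$.

These guarantees apply to the mechanism of [1] without modification. Let $D_\epsilon$ be the set of surfing strategies giving each website probability at least $\epsilon$, where $0<\epsilon<1/N$. Theorem 1 of [1] states that, with gain $1/n$ on day $n$, its strategies satisfy $F(\vec x(n))\to\sup_{D_\epsilon}F$ almost surely. The function $F$ is concave and non-negative. Mixing its maximizer with the uniform distribution therefore gives $\sup_{D_\epsilon}F\ge(1-N\epsilon)V_1$, and we obtain the following.

**COROLLARY 1.** *On every web, the mechanism of [1] almost surely satisfies*
$$\lim_{n\to\infty}F(\vec x(n))\ge(1-N\epsilon)\,\mathrm{OPT}/Q_1(R).$$
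*For log-concave $R$, the limit is at least $(1-N\epsilon)(1-1/e)\,\mathrm{OPT}$.*

Maximum $K$-coverage is the case of a deadline rating with $p_{w,f}\in\{0,1\}$. By [6], unless P = NP, no polynomial-time algorithm guarantees a constant above $1-1/e$ on this class, even if it is given the web and may output any schedule.

### 4.3 The Worst Ratings

**THEOREM 3.** *(a) If $\sum_kR(k)\le L$, then $P_1(R)\le2+\ln L$. As $(\ln L)/s\to\infty$,*
$$\sup_{R:\ \sum_kR(k)\le L}P_s(R)=(1+o(1))\,\frac{\ln L}{s}.$$
*(b) Let $D=(\ln K)/s$. As $D\to\infty$,*
$$\sup_{R:\ R(K+1)=0}P_s(R)=(1+o(1))\,\frac{D}{\ln D}.$$
*If $D$ stays bounded, so does this supremum.*

Summability is described in [1] as a technical condition. Part (a) shows that the logarithm of the sum is what controls the worst-case loss. By (b), the largest price of memorylessness over $K$ clicks is asymptotic to $\ln K/\ln\ln K$. A bounded price for all such ratings is possible exactly when $s=\Omega(\log K)$.

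## 5. ANALYSIS

### 5.1 From Webs to Positions

We first remove the web from the problem. Let $I_1,I_2,\dots\in\{0,1,2,\dots\}$ be random *positions*, independent of the topic and the content. Let $H_k$ be the first $t$ with $I_t=k$. Given a schedule $\sigma$, show website $\sigma_{I_t}$ at click $t$, where $\sigma_0$ is arbitrary.

**LEMMA 1.** *If $\mathbb E[R(H_k)]\ge cR(k)$ for all $k\ge1$, then this procedure has expected rating at least $cV(\sigma)$, for every web and every $\sigma$.*

PROOF. Condition on the topic $f$. Put $a_k=p_{\sigma_k,f}$, and let $\pi_k=a_k\prod_{1\le i<k}(1-a_i)$ be the probability that $\sigma$ first succeeds at position $k$. Let $J_t=\{k\ge1:H_k\le t\}$. Discarding repeated positions can only lower the probability of success, so
$$\mathbb P(Y\le t\mid I_1,I_2,\dots)\ \ge\ 1-\prod_{k\in J_t}(1-a_k)=\sum_{k\in J_t}a_k\prod_{i\in J_t,\,i<k}(1-a_i)\ \ge\ \sum_{k\in J_t}\pi_k.\tag{5}$$
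Take expectations and apply (1) to $Y$ and to each $H_k$. This gives
$$\mathbb E[R(Y)]\ge\sum_k\pi_k\mathbb E[R(H_k)]\ge c\sum_k\pi_kR(k).$$
Averaging over $f$ completes the proof. □

The next estimate is used repeatedly.

**LEMMA 2.** *For every integer $t\ge1$ and every $y\in[0,1]$, $\ \ell(y)\ge S(t)/(1+ty)$.*

PROOF. The case $y=0$ is clear. For $y>0$, both $R(i)$ and $(1-y)^{i-1}$ are non-increasing in $i$. Chebyshev's sum inequality, applied to the first $t$ terms, gives
$$\ell(y)\ge \frac{S(t)}t\cdot\frac{1-(1-y)^t}{y}.$$
Now use $(1-y)^t\le1/(1+ty)$. □

### 5.2 Proof of Theorem 1

**The lower bound.** We show that $P_s\ge Q_s$ for all $s\ge1$. This is trivial if $Q_s=1$. Otherwise, take $1<Q<Q_s$ and put $y_k=\varphi^{-1}(R(k)/Q)<1$. Choose $n$ with $\sum_{k\le n}y_k>s$. Consider the web with $N=M=n$ and
$$p_{w,f}=\mathbb 1_{w=f},\qquad d_k=\frac{\kappa}{\varphi'(y_k)},$$
where $\kappa>0$ normalizes the $d_k$.

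Given an $s$-state toolbar, let $z_k$ be the largest probability with which any state shows website $k$. Then $\sum_kz_k\le s$. The first $t$ clicks miss website $k$ with probability at least $(1-z_k)^t$. By (1) and the concavity of $\varphi$, the expected rating is at most
$$\sum_{k\le n}d_k\varphi(z_k)\le\sum_{k\le n}d_k\varphi(y_k)+\kappa\sum_{k\le n}(z_k-y_k)\le\frac1Q\sum_{k\le n}d_kR(k).$$
The last sum is the value of a schedule starting with $1,2,\dots,n$. Hence $P_s\ge Q$, and we let $Q\uparrow Q_s$.

**One state.** Draw the positions independently from the distribution (3). Then $\mathbb E[R(H_k)]=\varphi(y_k)=R(k)/Q_1$. Lemma 1 gives $P_1\le Q_1$.

**Several states.** From now on, let
$$Q=Q_s+3,\qquad b=\frac1{Q-1}\le\frac13,\qquad y_k=\varphi^{-1}\big(R(k)/Q\big).$$
The $y_k$ are non-increasing and have total mass $Z(Q)\le s$. One state can offer only unit mass, so the states must take turns. This will cost little, because positions separated by a small amount of mass earn their rating on very different time scales.

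Lemma 2 and $S(k)\ge kR(k)$ give $R(k)/Q\ge R(k)\,ky_k/(1+ky_k)$. Therefore
$$ky_k\le b,\qquad S(k)\le(1+b)\,\ell(y_k)=Qb\,\ell(y_k).\tag{6}$$
Both bounds also hold when $R(k)=0$, since then $y_k=0$.

**LEMMA 3.** *Let $k\le k'$, and let $m\ge1$ be an integer. If $\sum_{i=k}^{k'}y_i\ge ebm$, then*
$$\ell(y_k)\le e^{-m}\ell(y_{k'})\qquad\text{and}\qquad y_{k'}\le e^{-m}y_k.$$

PROOF. Consider the first inequality. For $m=1$, the monotonicity of $\ell$ and (6) give
$$eb\le\sum_{i=k}^{k'}\frac{R(i)}{Q\,\ell(y_i)}\le\frac{S(k')}{Q\,\ell(y_k)}\le b\,\frac{\ell(y_{k'})}{\ell(y_k)}.$$
For general $m$, let $j_0=k$, and let $j_h$ be the least $j\ge k$ with $\sum_{i=k}^jy_i\ge ebh$, for $1\le h\le m$. Each closed interval $[j_{h-1},j_h]$ has mass at least $eb$, and $j_m\le k'$. Apply the case $m=1$ to each interval.

The second inequality follows from the first, because $y_{k'}\ell(y_{k'})=R(k')/Q\le y_k\ell(y_k)$. □

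We now construct the toolbar. Set
$$m=\lceil\ln Q\rceil,\qquad \theta=e^{-m}\le\frac1Q,\qquad\eta=ebm,\qquad \lambda=\frac1{1+2\eta+b}=\frac{Q-1}{Q+2em}.$$
Note that $\lambda+\theta\le1$. Let $c_k=y_1+\dots+y_k$ and $n=\lceil Z(Q)\rceil\le s$. For $1\le r<n$, let $k_r$ be the least $k$ with $c_k\ge r$, and put $q_r=y_{k_r}>0$. Put $q_n=0$. For $1\le r\le n$, define
$$W_r=\{k\ge1:\ r-1-\eta\le c_k\le r+\eta\}.$$
Every $y_k$ is at most $b$, so $\sum_{k\in W_r}y_k\le1+2\eta+b=1/\lambda$.

The toolbar starts in state 1. In state $r$ it selects each position $k\in W_r$ with probability $\lambda y_k$, and position 0 with the remaining probability. It then moves to state $r+1$ with probability $q_r$, independently, and otherwise stays. The numbers $G_r$ of clicks spent in the states $r<n$ are independent geometric variables, and $G_n=\infty$.

Fix $k$ with $R(k)>0$. The states $r$ with $k\in W_r$ form an interval $[u,v]$, which contains $\lceil c_k\rceil$. Let $U=G_1+\dots+G_{u-1}$. We claim that
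$$\mathbb E[S(U)]\le2\theta\,\ell(y_k)\qquad\text{and}\qquad q_v\le\theta y_k.\tag{7}$$
These say that position $k$ becomes available early enough and remains available long enough.

The first claim is trivial if $u=1$. Otherwise $k\notin W_{u-1}$ forces $c_k>u-1+\eta$. The interval $[k_{u-1},k]$ then has mass above $\eta$, and Lemma 3 gives $\ell(q_{u-1})\le\theta\ell(y_k)$. For $r<u-1$, the interval $[k_r,k_{r+1}]$ has mass above $1\ge eb$, so $\ell(q_r)\le\ell(q_{r+1})/e$. The function $S$ is subadditive, and $\mathbb E[S(G_r)]=\sum_iR(i)\mathbb P(G_r\ge i)=\ell(q_r)$. Hence
$$\mathbb E[S(U)]\le\sum_{r<u}\ell(q_r)\le\frac e{e-1}\,\theta\,\ell(y_k)\le2\theta\,\ell(y_k).$$

The second claim is trivial if $v=n$. Otherwise $k\notin W_{v+1}$ forces $c_k<v-\eta$. The interval $[k,k_v]$ then has mass above $\eta$, and Lemma 3 applies. This proves (7).

Position $k$ is never selected in the first $U$ clicks. For at least the next $G_v$ clicks it is selected independently with probability $\lambda y_k$. Since $G_v$ is independent of $U$, and $\lambda+\theta\le1$,
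$$\mathbb P(H_k=U+i\mid U)\ge(1-q_v)^{i-1}\lambda y_k(1-\lambda y_k)^{i-1}\ge\lambda y_k(1-y_k)^{i-1}.$$
Furthermore,
$$\sum_{i\ge1}R(U+i)(1-y_k)^{i-1}\ge\sum_{j>U}R(j)(1-y_k)^{j-1}\ge\ell(y_k)-S(U).$$
Together with (7), these yield
$$\mathbb E[R(H_k)]\ge\lambda(1-2\theta)\,\varphi(y_k)=\lambda(1-2\theta)R(k)/Q .$$
By Lemma 1 and the inequality $(Q-1)(Q-2)\ge Q(Q-3)$,
$$P_s\le\frac{Q^2(Q+2em)}{(Q-1)(Q-2)}\le(Q_s+3+2em)\Big(1+\frac3{Q_s}\Big)\le Q_s+15+8em .$$
The theorem follows, as $8e<22$ and $m\le1+\ln(Q_s+3)$. □

### 5.3 Proof of Theorem 2

We compare $R$ with the rating that remains after several failed clicks. For $m$ with $R(m)>0$, let
$$\varphi_m(y)=y\sum_{i\ge1}\frac{R(m+i-1)}{R(m)}(1-y)^{i-1}.$$
Then $\varphi_1=\varphi$. If $R(m+1)=0$, then $\varphi_m(y)=y$. Otherwise, separating the first term gives
$$\varphi_m(y)=y+(1-y)\,\frac{R(m+1)}{R(m)}\,\varphi_{m+1}(y).\tag{8}$$

The following lemma is a standard total-positivity computation [15].

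**LEMMA 4.** *If $R$ is log-concave, then $\varphi_m/\varphi$ is non-decreasing on $(0,1]$. If $R$ is positive and log-convex, it is non-increasing.*

PROOF. Let $0<y\le y'\le1$, and put $z=1-y\ge z'=1-y'$. Expanding and pairing terms,
$$\frac{R(m)}{yy'}\big(\varphi_m(y')\varphi(y)-\varphi_m(y)\varphi(y')\big)=\sum_{i<j}\Delta_{ij}\,(zz')^{i-1}\big(z^{j-i}-z'^{\,j-i}\big),$$
where $\Delta_{ij}=R(i+m-1)R(j)-R(j+m-1)R(i)$. Log-concavity makes $R(i+m-1)/R(i)$ non-increasing on the support of $R$, so $\Delta_{ij}\ge0$. Log-convexity gives $\Delta_{ij}\le0$. □

**Part (a).** Let $u_m=\varphi_m(y_m)$ if $R(m)>0$, and $u_m=0$ otherwise. By Theorem 1, $u_1=1/P_1$. We claim that, for all $m$,
$$1-u_m\le(1-y_m)(1-u_{m+1}).\tag{9}$$
If $R(m+1)=0$, this is an equality. Otherwise, (3) gives
$$\frac{R(m+1)}{R(m)}=\frac{\varphi(y_{m+1})}{\varphi(y_m)}.$$
Substitute this into (8) at $y=y_m$. Since $y_m\ge y_{m+1}$, Lemma 4 gives
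$$u_m=y_m+(1-y_m)\,\varphi(y_{m+1})\,\frac{\varphi_{m+1}(y_m)}{\varphi(y_m)}\ \ge\ y_m+(1-y_m)\,\varphi_{m+1}(y_{m+1}),$$
which is (9).

Iterating (9) and using $u_{n+1}\ge0$, we get $1-u_1\le\prod_{k\le n}(1-y_k)$ for every $n$. Since $\sum_ky_k=1$, the infinite product is at most $1/e$. If at most $K$ of the $y_k$ are non-zero, it is at most $(1-1/K)^K$, by the inequality of arithmetic and geometric means.

**Part (b).** Now Lemma 4 reverses (9). Since $y_m\le R(m)$, we have $u_m\le\sum_{k\ge m}R(k)\to0$. Hence $1-u_1\ge\prod_k(1-y_k)$, as claimed.

For the limit, we use the elementary bounds
$$1-a\ge(1-\eta)^{a/\eta}\quad(0\le a\le\eta),\qquad(1-\eta)^{1/\eta}\ge\frac{1-\eta}e,\tag{10}$$
valid for $0<\eta<1$. With $\eta=y_1$, they give $1/P_1\le1-(1-y_1)/e$.

The rating $\beta^{k-1}$ is both log-concave and log-convex, so it remains to show that $y_1\to0$. Here $\varphi(y)=y/(1-\beta+\beta y)$, and therefore
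$$y_k=\frac{\beta^{k-1}(1-\beta)}{Q_1-\beta^k}=\frac{\beta^{k-1}y_1}{1+y_1(\beta+\dots+\beta^{k-1})}\ge\frac{\beta^{k-1}}k\,y_1 .$$
Summing gives $y_1\le\big(\sum_k\beta^{k-1}/k\big)^{-1}$, which tends to 0 as $\beta\uparrow1$.

**Part (c).** For the deadline, $\varphi(y)=1-(1-y)^K$ and $y_k=1/K$ for $k\le K$. This gives the value of $P_1$. The bound for $s$ states is proved in Appendix A. □

### 5.4 Proof of Theorem 3

By Theorem 1, it suffices to prove each statement with $Q_s$ in place of $P_s$. We prove the upper bounds here, using (2). Appendix B gives ratings that match them.

**Part (a).** Let $a=\min\{1,\,s/(1+\ln L)\}$ and $y_k=aR(k)/S(k)\le a/k$. For $k\ge2$, we have $R(k)/S(k)\le\ln\big(S(k)/S(k-1)\big)$. Thus $\sum_ky_k\le a(1+\ln L)\le s$. Lemma 2 with $t=k$ gives $\varphi(y_k)\ge aR(k)/(1+a)$. Hence
$$Q_s\le1+\frac1a\le2+\frac{\ln L}s.\tag{11}$$

**Part (b).** Take an integer $B\ge2$. Put $n=\lfloor\ln K/\ln B\rfloor+1$, so that $K<B^n$, and let $a=\min\{1,s/n\}$. For $0\le j<n$ and $B^j\le k<B^{j+1}$, set
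$$y_k=\frac{aR(k)}{S(B^{j+1})},$$
and set $y_k=0$ for larger $k$. Each of the $n$ blocks has mass at most $a$, so the total is at most $s$. Also $y_k\le a/k$, so $B^{j+1}y_k\le aB$. Lemma 2 with $t=B^{j+1}$ gives $\varphi(y_k)\ge aR(k)/(1+aB)$. Hence
$$Q_s\le\frac1a+B\le\frac D{\ln B}+1+B.$$
Taking $B=2$ settles the case of bounded $D$. Taking $B=\lceil D/(\ln D)^2\rceil$ gives $Q_s\le(1+o(1))D/\ln D$ as $D\to\infty$. □

## 6. CONTENT WITHOUT CHURN

The model of [1] assumes that every visit sees fresh content. Theorems 1–3 do not depend on this. Suppose instead that the probability of success within the first $t$ clicks is $g(\text{set of websites shown})$, where $g$ is monotone and submodular and $g(\emptyset)=0$. This includes content that is fixed during the day and arbitrarily correlated across websites.

Put $\pi_k=g(\{\sigma_1,\dots,\sigma_k\})-g(\{\sigma_1,\dots,\sigma_{k-1}\})$. Adding the positions of a finite set $J$ in increasing order, submodularity gives
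$$g(\{\sigma_k:k\in J\})\ge\sum_{k\in J}\pi_k .$$
This replaces (5), so Lemma 1 still holds. The webs in our lower bounds correspond to additive $g$. The prices $P_s(R)$ thus obey the same three theorems in this model. In particular, Theorem 2(a) becomes a correlation gap for a random sample size.

**COROLLARY 2.** *Let $\tau\ge1$ be an integer random variable with finite mean and non-decreasing hazard rate. There is a distribution on the positive integers, depending only on the law of $\tau$, with the following property. If $I_1,I_2,\dots$ are independent samples from it, independent of $\tau$, then*
$$\mathbb E\big[g(\{I_1,\dots,I_\tau\})\big]\ge(1-1/e)\,\mathbb E\big[g(\{1,\dots,\tau\})\big]$$
*for every monotone submodular $g$ with $g(\emptyset)=0$.*

## 7. A NUMERICAL EXAMPLE

The experiments of [1] use $R(k)=k^{-2}$, which is not log-concave. Here $\varphi(y)=y\,\mathrm{Li}_2(1-y)/(1-y)$, where $\mathrm{Li}_2$ is the dilogarithm. Solving $Z(Q)=1$ numerically gives $Q_1\approx1.34$, with
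$$(y_1,y_2,y_3,y_4)\approx(0.68,\ 0.13,\ 0.055,\ 0.030).$$
Under this rating, the best surfing strategy earns at least about 74% of OPT on every web, and some webs allow essentially no more.

## 8. CONCLUSIONS

The price of memoryless surfing is determined by one equation in the rating function. It is at most $e/(e-1)$ whenever the surfer's patience has a non-decreasing hazard rate. It can reach $(1+o(1))\ln K/\ln\ln K$ otherwise, and on the order of $\log K$ states bring it back to a constant.

Two questions remain for $s\ge2$. We determine $P_s$ only up to an additive logarithmic term. Also, our $s$-state toolbar is built from a given schedule, and we have not shown how to learn it from the surfer's clicks.

## 9. REFERENCES

[1] S. Ioannidis and L. Massoulié, "Surfing the blogosphere: Optimal personalized strategies for searching the web," Thomson Technical Report CR-PRL-2009-07-0001, 2009.

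[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *IPCO*, 2007.

[3] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Correlation robust stochastic optimization," in *SODA*, 2010.

[4] S. Pasteris, A. Rumi, F. Vitale, and N. Cesa-Bianchi, "Sum-max submodular bandits," in *AISTATS*, 2024. arXiv:2311.05975.

[5] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[6] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[7] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Transactions on Information Theory*, vol. 42, 1996.

[8] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Why botnets work: Distributed brute-force attacks need no synchronization," arXiv:1805.11666.

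[9] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur, "Probe scheduling for efficient detection of silent failures," arXiv:1302.0792.

[10] G. Giambartolomei, F. Mallmann-Trenn, and R. Saona, "IID prophet inequality with random horizon: Going beyond increasing hazard rates," arXiv:2407.11752.

[11] N. Merhav, "Guessing individual sequences: Generating randomized guesses using finite-state machines," arXiv:1906.10857.

[12] O. Feinerman and A. Korman, "Memory lower bounds for randomized collaborative search and applications to biology," arXiv:1205.4545.

[13] C. Lenzen, N. Lynch, C. Newport, and T. Radeva, "Trade-offs between selection complexity and performance when searching the plane without communication," arXiv:1405.1688.

[14] R. Morris, "Counting large numbers of events in small registers," *Communications of the ACM*, vol. 21, 1978.

[15] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

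## APPENDIX

### A. THE BOUND FOR SEVERAL STATES IN THEOREM 2(c)

Put $\eta=s/\sqrt K$. The bound is trivial unless $\eta<1$. Take $N=M=K$, $p_{w,f}=\mathbb 1_{w=f}$ and $d_f=1/K$, so that $\mathrm{OPT}=1$. A toolbar's expected rating is the expected fraction of websites it shows in $K$ clicks.

Condition on the whole sequence of states. The websites shown are then independent, and the law of each depends only on the states before and after that click. At most $s^2$ laws occur. Call a website *heavy* if one of them gives it probability above $\eta$. There are at most $s^2/\eta=\eta K$ heavy websites.

Let $\Lambda_w$ be the conditional expected number of visits to $w$ in $K$ clicks, so that $\sum_w\Lambda_w=K$. By (10), a website that is not heavy is missed with probability at least $(1-\eta)^{\Lambda_w/\eta}$. By Jensen's inequality and (10), the conditional expected rating is at most
$$\eta+\frac1K\sum_w\Big(1-(1-\eta)^{\Lambda_w/\eta}\Big)\le\eta+1-(1-\eta)^{1/\eta}\le1-\frac1e+2\eta.\qquad\square$$

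### B. THE LOWER BOUNDS IN THEOREM 3

In both parts, write $Q=Q_s(R)$ and $y_k=\varphi^{-1}(R(k)/Q)$, so that $\sum_ky_k\le s$.

**Part (a).** Let $K=\lfloor e^{L-1}\rfloor$. Take $R(k)=1/k$ for $k\le K$, and $R(k)=0$ beyond. Then $\sum_kR(k)\le L$, and for $0<y<1$,
$$\varphi(y)\le\frac{y\ln(1/y)}{1-y}\le y\big(1+\ln(1/y)\big).$$
The outer bound also holds at $y=1$. For $k\le K$, put $v_k=\ln(1/y_k)$. Then
$$y_k\ge\frac1{kQ(1+v_k)},\qquad\text{that is,}\qquad v_k-\ln(1+v_k)\le\ln(kQ).$$
Fix $\varepsilon>0$. By the second form, there is $k_0\ge2$, depending only on $\varepsilon$, such that $1+v_k\le(1+\varepsilon)\ln(kQ)$ for $k_0\le k\le K$. Hence
$$s\ge\sum_{k=k_0}^K\frac1{(1+\varepsilon)\,Qk\ln(kQ)}\ge\frac{\ln\ln K-\ln\ln(k_0Q)}{(1+\varepsilon)\,Q}.$$
Now $\ln\ln K=(1+o(1))\ln L$, while $\ln\ln(k_0Q)=o(\ln L)$ by (11). Since $\varepsilon$ is arbitrary, $Q\ge(1-o(1))(\ln L)/s$.

**Part (b).** Let $A=\lceil\ln D\rceil$, $B=\lceil D\rceil$ and $n=\lfloor\ln K/\ln(AB)\rfloor$, with $D$ large enough that $A\ge2$. Put $K_{-1}=0$ and $K_j=(AB)^j$ for $0\le j\le n$. Define
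$$R(k)=B^{-j}\qquad\text{for }K_{j-1}<k\le K_j,$$
and $R(k)=0$ beyond $K_n\le K$. Then $S(K_j)\le\sum_{i=0}^jA^i\le A^j/(1-1/A)$. Splitting the series for $\varphi$ at $K_j$ gives
$$\varphi(y)\le yS(K_j)+R(K_j+1)\le\frac{yA^j}{1-1/A}+B^{-j-1}.$$
For $K_{j-1}<k\le K_j$, we have $\varphi(y_k)=B^{-j}/Q$, and so
$$y_k\ge\Big(\frac1Q-\frac1B\Big)_+\frac{1-1/A}{K_j}.$$
There are at least $(1-1/A)K_j$ such $k$. Summing over $j$ yields $s\ge n(1-1/A)^2(1/Q-1/B)_+$. Since $n/s\ge D/\ln(AB)-1$, we conclude that
$$\frac1Q\le\frac1B+\frac{s}{n(1-1/A)^2}\le(1+o(1))\,\frac{\ln D}D.\qquad\square$$
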